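\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\col}{\operatorname{col}}

\title{Exact FS-KANs: One Fixed-Size Network Represents\\ Every Limit of Parameter-Sharing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Function Sharing Kolmogorov--Arnold Networks (FS-KANs) and parameter-sharing MLPs are known to approximate each other, with networks whose size depends on the target and on the accuracy. This paper turns that equivalence into an equality at a fixed finite size, for every permutation group and every tensor order. On a compact domain, the uniform closure of all parameter-sharing MLPs is exactly the set of functions computed by FS-KANs with continuous activations, $d+d'+4w$ channels and $r+1+\lfloor 6N/w\rfloor$ layers. Here $d$ and $d'$ count the input and output channels, $N$ is the dimension of the domain, $r$ is the depth at which separation power stabilizes, and $w\ge1$ is arbitrary. Six channels therefore suffice for scalar features, and only one univariate function depends on the target. The result also holds when the networks are not universal, and it extends to efficient FS-KANs. Depth $r$ is necessary for every group, and the whole depth bound is optimal up to a constant factor for sets and hierarchical data with scalar features.
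\end{abstract}

\section{Introduction}

Many learning problems come with a group of permutations under which the answer should be invariant or equivariant. The usual way to build this into a network is to tie its weights along the orbits of the group \cite{ravanbakhsh}. Convolutional networks, DeepSets \cite{zaheer} and Invariant Graph Networks (IGNs) \cite{ign} are all parameter-sharing MLPs of this kind.

Kolmogorov--Arnold Networks (KANs) \cite{liu} carry a univariate function on each edge. Elbaz, Bar-Shalom, Eitan, Frasca and Maron \cite{fskan} tie these functions along orbits and call the result an FS-KAN. Their main theorem states that the two families have the same power of uniform approximation. An $l$-layer ReLU parameter-sharing MLP equals a spline FS-KAN with $2l$ layers on a bounded domain (their Prop.~6), and an $l$-layer FS-KAN is a uniform limit of parameter-sharing MLPs with $2l$ layers (their Prop.~7). The first construction is as wide as the MLP it simulates. The second passes through tensors of twice the order.

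This equivalence compares two infinite unions of architectures. It lacks the distinctive feature of Kolmogorov's theorem \cite{kolmogorov}, in which one finite network represents every continuous function without error. Averaging Kolmogorov's formula over the group does not supply this feature, because it requires hidden units indexed by group elements. At a fixed tensor order, equivariant networks are often not even universal \cite{universality}.

\textbf{Our approach.} We describe both families through a color refinement on the orbits of the group, and prove a superposition theorem for continuous functions of the colors. It gives an exact representation with $2N+1$ channels on an $N$-dimensional domain. Running these channels one after another gives constant width, but multiplies the depth by $2N+1$. To make the cost additive, we run a single narrow and reversible computation that repairs its own collisions, and read all terms of the superposition from its successive states.

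\textbf{Contributions.} For every permutation group, and without raising the tensor order:
\textbf{(i)} we represent every $l$-layer parameter-sharing MLP exactly with $l$ FS-KA layers and $2N+1$ channels, however wide the MLP is (Theorem~\ref{thm:wide});
\textbf{(ii)} we show that the closure of all parameter-sharing MLPs equals the function class of one FS-KAN whose number of channels is independent of the group, the number of elements and the tensor order (Theorem~\ref{thm:main}, the main result);
\textbf{(iii)} we prove depth lower bounds, which match up to constants for sets and for wreath products $H\wr S_m$ with $H$ transitive (Theorem~\ref{thm:lower}).

\section{Related Work}

\textbf{Expressivity of equivariant networks.} Universality is known for sets \cite{zaheer,segol} and, with high-order tensors, for all permutation groups \cite{universality}. At a fixed order, the closure of a graph architecture is described by Weisfeiler--Leman (WL) refinement \cite{azizian,geerts}. The closest general result is that of Pacini et al.\ \cite{pacini}: sufficiently deep equivariant networks approximate all continuous functions compatible with their entry-wise separation power. That statement is approximate, and the width is unbounded. Siegel et al.\ \cite{siegel} give approximation rates for several equivariant architectures.

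\textbf{Width and depth.} One channel suffices for WL separation of discretely labeled graphs \cite{amir,bravo}. For continuous features, dimension counting gives separation at a width of about twice the input dimension \cite{dym,amir,fsw}. Wagstaff et al.\ \cite{wagstaff} prove by a topological argument that a single sum-pooling of $n$ scalars needs $n$ channels. Depth--width trade-offs for message passing at finite precision appear in \cite{loukas,cui}. Our bounds concern exact representation by univariate functions, and they count every stored channel.

\textbf{Superposition theorems and equivariant KANs.} Kolmogorov's theorem was extended to compact metric spaces by Ostrand \cite{ostrand}. Lorentz \cite{lorentz} obtained a single outer function and inner functions in factored form. Hedberg \cite{hedberg} and Kahane \cite{kahane} gave the Baire category proof whose scheme we follow. Alesiani et al.\ \cite{alesiani} obtain symmetric superpositions by applying the classical theorem to a complete set of invariants. An FS-KAN of fixed order cannot in general compute such a set.

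\section{Function sharing networks and their colors}

We fix the model (Section~\ref{sec:prelim}), define the colors (Section~\ref{sec:colors}), and explain how the standard architectures fit in (Section~\ref{sec:examples}). We write $[n]=\{1,\dots,n\}$. Unmarked norms are supremum norms.

\subsection{Preliminaries}\label{sec:prelim}

\textbf{Layers.} Let a finite group $G$ act on a finite set $X$ of positions, and let $[q,p]$ be the $G$-orbit of $(q,p)\in X^2$. An \emph{FS-KA layer} \cite{fskan} is a map $\Phi:\reals^{X\times e}\to\reals^{X\times e'}$ of the form
\begin{equation}\label{eq:layer}
\Phi(y)_q=\sum_{p\in X}\Phi^{[q,p]}(y_p),\qquad
\Phi^{o}(z)_c=\sum_{b=1}^e\phi^o_{c,b}(z_b),\qquad \phi^o_{c,b}\in C(\reals).
\end{equation}
An FS-KAN is a composition of such layers. Its \emph{depth} is the number of layers, and its \emph{width} is the largest number of channels in a hidden representation. A \emph{parameter-sharing MLP} of depth $l$ has $l$ layers of the form \eqref{eq:layer} with affine $\phi$, separated by a continuous pointwise activation. Absorbing each activation into the next layer makes it an FS-KAN of depth $l$. An \emph{efficient} layer \cite[Appx.~A.3]{fskan} pools first, and outputs $\sum_o\Phi^o\big(\sum_{p:[q,p]=o}y_p\big)$ at $q$.

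We call an FS-KA layer \emph{factored} if, for some real numbers $\lambda_c^o$ and continuous $\psi_{c,b},\psi'_{c,b}$,
\begin{equation}\label{eq:factored}
\Phi(y)_{q,c}=\sum_b\psi'_{c,b}(y_{q,b})+\sum_p\lambda_c^{[q,p]}\sum_b\psi_{c,b}(y_{p,b}).
\end{equation}

\textbf{Domain and target class.} Throughout, $\Omega\subset\reals^{X\times d}$ is a nonempty compact subset of a semialgebraic set $\Sigma$ of dimension $N$. One may always take $N=d|X|$. We write $\cM$ for the uniform closure in $C(\Omega,\reals^{X\times d'})$ of the parameter-sharing MLPs of all depths, widths and continuous activations.

\subsection{Color refinement along orbits}\label{sec:colors}

For a labeling $u$ of $X$ by elements of any set, define a new labeling by the multisets
\[
(\sR u)_q=\{\!\!\{([q,p],u_p):p\in X\}\!\!\}.
\]
The \emph{colors} of $y\in\reals^{X\times e}$ are
\[
\col_1(y)_q=\big((\sR y_{\cdot,b})_q\big)_{b\in[e]},\qquad \col_{l+1}(y)=\sR\col_l(y).
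\]
The first step treats the channels separately, as \eqref{eq:layer} does. Let $\cC_l$ be the space of continuous maps $f:\Omega\to\reals^{X\times d'}$ such that
\[
\col_l(x)_q=\col_l(x')_{q'}\ \Longrightarrow\ f(x)_q=f(x')_{q'}\qquad(x,x'\in\Omega,\ q,q'\in X).
\]
This space is closed under uniform limits. We use the symbols $\cC_l$ and $\cM$ for every value of $d'$. The \emph{refinement depth} $r$ is the least $l\ge1$ such that $\col_l(x)_q$ determines $\col_{l+1}(x)_q$ on $\Omega\times X$. The following is a version of the usual WL bound (proof in Appx.~\ref{app:colors}).

\begin{prop}\label{prop:colors}
Every FS-KAN or efficient FS-KAN of depth $l$ lies in $\cC_l$. Moreover, $r\le2|X|$, and $\cC_l\subseteq\cC_r$ for all $l$.
\end{prop}

\subsection{Examples and important cases}\label{sec:examples}

\textbf{Sets.} Let $G=S_n$ and $X=[n]$. The color $\col_2(x)_q$ determines $x_q$ and the multiset of the other rows, so it determines $(x,q)$ up to a permutation. Hence $r\le2$, and on $[0,1]^{n\times d}$ the space $\cC_2$ consists of all continuous equivariant maps.

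\textbf{Hierarchical data.} If $H$ acts transitively on $Y$, the wreath product $H\wr S_m$ acts on $m$ copies of $Y$ \cite{wang}. Here $r$ can be linear in $|X|$, already for $m=2$ (Appx.~\ref{app:example}).

\textbf{Higher-order tensors.} For $G\le S_n$, networks of order $k$ use $X=\bigsqcup_{i=0}^k[n]^i$, as with the mixed-order layers of \cite[Appx.~A.2]{fskan}. Inputs and outputs are padded with zeros. Invariant outputs, and MLP heads applied to them, live on the fixed point $[n]^0$. Padding does not change $N$, so $N=nd$ for vector inputs and $N=n^2d$ for graphs, whatever $k$ is.

\section{An exact description of the expressive power of FS-KANs}

We begin with the passage from MLPs to FS-KANs. It needs no extra layers, and the width does not depend on the MLP.

\begin{theorem}\label{thm:wide}
\textbf{(a)} Every parameter-sharing MLP or FS-KAN of depth $l\ge2$ agrees on $\Omega$ with an FS-KAN of depth $l$ and width $2N+1$ whose first $l-1$ layers do not depend on the given network.

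\textbf{(b)} Every $f\in\cC_l$ is computed exactly by an FS-KAN of depth $l+1$ and width $2N+1$, and by one of depth $l(2N+1)+1$ and width $d+d'+1$.
\end{theorem}

\textbf{Proof idea.} We use $2N+1$ networks with one channel each. Each one rounds the input to its own grid, which is possible continuously outside thin gaps. On the finitely many rounded inputs, one real number can encode the color. Each input falls in a gap for at most $N$ of the grids, so a majority of the networks read it correctly. A category argument and a geometric series turn this majority into an exact formula. See Appx.~\ref{app:wide}.

In the other direction, one extra layer suffices and the tensor order is unchanged (proof in Appx.~\ref{app:converse}).

\begin{prop}\label{prop:converse}
Every FS-KAN of depth $l$ is a uniform limit on $\Omega$ of ReLU parameter-sharing MLPs of depth $l+1$ on the same set $X$.
\end{prop}

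We now state the main result.

\begin{theorem}\label{thm:main}
For every $G$, $X$, $\Omega$, $d'$ and every integer $w\ge1$, there is an FS-KAN $K_\chi$ with factored layers,
\[
\text{width at most }\ d+d'+4w\qquad\text{and depth}\quad r+1+\lfloor 6N/w\rfloor,
\]
in which everything is fixed except one continuous function $\chi:\reals\to\reals^{d'}$, such that
\[
\cM=\cC_r=\{K_\chi|_\Omega:\chi\in C(\reals,\reals^{d'})\}.
\]
Each $f\in\cM$ is obtained with $\|\chi\|\le2\|f\|$.
\end{theorem}

By Prop.~\ref{prop:colors}, no larger FS-KAN computes any further function.

\textbf{Proof idea.} We compress each round of refinement into $w$ generic polynomial channels. For some inputs, different colors collide in all $w$ channels, but a dimension count in the manner of \cite{dym,amir} shows that this happens in at most $N/w$ rounds. A collision could erase all earlier progress. We prevent this with a two-register reversible update, as in \cite{gomez}, and show that each bad round then costs only two rounds. Next, we show that a state which separates the colors of its own input also distinguishes them from the colors of every other input, after just two more layers. Each state can therefore feed $w$ terms of the superposition. The input and a running sum are kept in separate channels, as in \cite{kidger}. See Appx.~\ref{app:main}.

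\textbf{Lower bounds.} For a partition $X=A\sqcup B$ into nonempty sets, let $M_o\in\{0,1\}^{B\times A}$ be the indicator matrix of the pairs with $[q,p]=o$, and put $\varrho=\sum_o\operatorname{rank}M_o$. The following bounds hold even for approximation, and even when all layers depend on the target (proof in Appx.~\ref{app:lower}).

\begin{theorem}\label{thm:lower}
Let $d'=1$.

\textbf{(a)} If $r\ge2$, some $f\in\cM$ is not a uniform limit of FS-KANs of depth less than $r$.

\textbf{(b)} Let $\Omega=[0,1]^{X\times d}$. For every partition as above there are $f\in\cM$ and $\epsilon>0$ such that every FS-KAN $K$ of depth $D$ and width at most $W\ge1$ with $\|K-f\|<\epsilon$ satisfies
\[
2\varrho DW\ge d\min\{|A|,|B|\}.
\]

\textbf{(c)} Let $G=H\wr S_m$ with $H$ transitive and $m\ge2$, and let $\Omega=[0,1]^{X\times d}$ and $N=d|X|$. For $W\ge2d+8$, the least depth $D$ at which FS-KANs of width at most $W$ compute all of $\cM$ satisfies
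\[
\max\{r,\,N/(6W)\}\le D\le r+1+48N/W.
\]
\end{theorem}

Part (c) covers sets, by taking $|Y|=1$.

\textbf{Implications for specific architectures.} The next statements give exact, fixed-size forms of the results on sets, invariant functions and graphs in \cite[Cor.~4.1]{fskan}. They also cover efficient FS-KANs, for which \cite{fskan} gives no expressivity guarantee (proof in Appx.~\ref{app:cor}).

\begin{corollary}\label{cor}
\leavevmode
\begin{enumerate}
\item Every continuous $S_n$-equivariant map $[0,1]^{n\times d}\to\reals^{n\times d'}$ is a first-order FS-KAN of depth $3$ and width $2nd+1$. It is also one of depth $4nd+3$ and width $d+d'+1$.
\item For $n\ge3$ and $G\le S_n$, every continuous $G$-invariant function on $[0,1]^n$ is a higher-order FS-KAN with three channels, whose order and depth are bounded in terms of $n$.
\item For $k\ge2$, every uniform limit of scalar-output $k$-IGNs on $[0,1]^{n\times n}$ is an order-$k$ FS-KAN with six channels and depth $O(n^k)$.
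\item Efficient FS-KANs with twice the width and depth in Theorem~\ref{thm:main} compute exactly $\cM$.
\item Spline FS-KANs with the width and depth in Theorem~\ref{thm:main} are dense in $\cM$. Only their grids need to grow with the accuracy.
\end{enumerate}
\end{corollary}

\section{Conclusion}

For every permutation group and tensor order, one finite FS-KAN computes exactly what parameter-sharing MLPs of unlimited size can approximate. The result has three limitations. As in the category proofs of Kolmogorov's theorem, the activations are only known to be continuous and are not explicit, so we make no claim about training or grid sizes. The term $N/w$ is not necessary for every group: for the trivial group, Kolmogorov's theorem gives depth two with $2d+1$ channels. Finally, for targets in $\cC_l$ with $l$ much smaller than $r$, we do not know whether $r$ can be replaced by $l$ in Theorem~\ref{thm:main}.

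\appendix

\section{Proofs}

\subsection{Key supporting lemmas}

For labelings $u,v$ of $X$, write $u\succeq v$ if $v=F\circ u$ for some map $F$. We use two properties of $\sR$ repeatedly.
\begin{itemize}
\item[(R1)] $(\sR u)_q$ determines $u_q$, which is the only label paired with an orbit contained in the diagonal of $X^2$.
\item[(R2)] $(\sR(F\circ u))_q$ is obtained from $(\sR u)_q$ by applying $F$ to the labels.
\end{itemize}
In particular, $u\succeq v$ implies $\sR u\succeq\sR v$, and $\sR y\succeq\col_1(y)\succeq y$.

We give $C(\reals)$ the completely metrizable topology of locally uniform convergence. This convergence is preserved by sums and compositions. Thus a network, viewed as a function on a compact set, depends continuously on its univariate functions.

We also use the following facts about semialgebraic sets \cite{bcr}. They are closed under Boolean operations and polynomial images, and such images do not increase dimension. If a coordinate projection $U\to V$ has fibers of dimension at most $m$, then $\dim U\le\dim V+m$. A semialgebraic subset of $\reals^m$ of dimension less than $m$ is Lebesgue null.

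Fix real numbers $\lambda^o$, one for each orbit, that are linearly independent over $\mathbb Q$. A \emph{chain} of length $s$ is a composition of $s$ layers, each with one output channel and of the form
\begin{equation}\label{eq:chain}
h\longmapsto\Big(\sum_p\lambda^{[q,p]}\sum_b\psi_b(h_{p,b})\Big)_{q\in X},\qquad\psi_b\in C(\reals).
\end{equation}
The first lemma is the familiar encoding by rational independence; compare \cite{bravo}.

\begin{lemma}\label{lem:finite}
Let $Z\subset\reals^{X\times e}$ be finite. After an arbitrarily small uniform perturbation of its functions, any chain $\Xi$ of length $s$ satisfies
\[
\Xi(z)_q=\Xi(z')_{q'}\ \Longrightarrow\ \col_s(z)_q=\col_s(z')_{q'}\qquad(z,z'\in Z,\ q,q'\in X).
\]
\end{lemma}

\begin{proof}
Treat the layers in order. As $z$ ranges over $Z$, the entries of the input $h$ of the current layer lie in a finite set $V$. Perturb the $\psi_b$ so that the numbers $\psi_b(v)$, over all $b$ and all $v\in V$, are linearly independent over the countable field generated by the $\lambda^o$. The products $\lambda^o\psi_b(v)$ are then linearly independent over $\mathbb Q$. Hence the output at $q$ determines every count $|\{p:[q,p]=o,\ h_{p,b}=v\}|$, which is to say $\col_1(h)_q$.

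So the first layer determines $\col_1(z)_q$. Later inputs $h$ have one channel, so $\col_1(h)=\sR h$. If $\col_i(z)=F\circ h$ with one map $F$ for all $z\in Z$, then by (R2) the next output determines $\col_{i+1}(z)_q$.
\end{proof}

\begin{lemma}[Superposition]\label{lem:super}
Let $s,l\ge1$, $E\ge0$ and $J>2(N+E)$ be integers, and let $y^1,\dots,y^J:\reals^{X\times d}\to\reals^{X\times e}$ be polynomial maps. Say that $j$ \emph{certifies} $x\in\Omega$ if, for all $x'\in\Omega$ and $q,q'\in X$,
\[
\col_s(y^j(x))_q=\col_s(y^j(x'))_{q'}\ \Longrightarrow\ \col_l(x)_q=\col_l(x')_{q'}.
\]
Assume that
\begin{itemize}
\item[(H1)] $\Xi\circ y^j\in\cC_l$ for every $j$ and every chain $\Xi$ of length $s$;
\item[(H2)] every $x\in\Omega$ is certified by all but at most $E$ indices.
\end{itemize}
Then there are chains $\Xi_j$ of length $s$ and constants $C_j$ such that every $f\in\cC_l$ can be written as
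\begin{equation}\label{eq:super}
f(x)_q=\sum_{j=1}^J\chi\big(\Xi_j(y^j(x))_q+C_j\big)\qquad(x\in\Omega,\ q\in X),
\end{equation}
with $\chi\in C(\reals,\reals^{d'})$ and $\|\chi\|\le2\|f\|$.
\end{lemma}

\begin{proof}
We may treat the output channels separately, so let $d'=1$. The $J$-tuples of chains are parametrized by a finite power $\mathcal P$ of $C(\reals)$, which is a Baire space. Write $\xi_j=\Xi_j\circ y^j$. For $f\in\cC_l$ with $\|f\|=1$, let $U_f\subseteq\mathcal P$ consist of the tuples for which some $\chi_1,\dots,\chi_J\in C(\reals)$ satisfy
\[
\|\chi_j\|\le\frac1J,\qquad\Big\|f-\sum_j\chi_j\circ\xi_j\Big\|<1-\frac2{3J}.
\]
This set is open. Steps 1--4 show that it is dense. Put $\epsilon=1/(4J)$.

\emph{Step 1: certification survives rounding.} For $\delta>0$, let $B_j(\delta)$ be the set of $x\in\Omega$ for which there are $x'\in\Omega$, $q,q'\in X$ and $z,z'\in\reals^{X\times e}$ with
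\begin{gather*}
\|z-y^j(x)\|\le\delta,\qquad\|z'-y^j(x')\|\le\delta,\\
\col_s(z)_q=\col_s(z')_{q'},\qquad|f(x)_q-f(x')_{q'}|\ge\epsilon.
\end{gather*}
We claim that for all small $\delta$, no point lies in more than $E$ of these sets. Otherwise take $\delta_i\to0$ and points $x_i$ that each lie in $E+1$ of them. Pass to a subsequence on which these $E+1$ indices and their witnesses $q,q'$ are constant, and on which $x_i$ and the witnesses $x'$ converge.

For fixed $q,q'$, the condition $\col_s(z)_q=\col_s(z')_{q'}$ is closed in $(z,z')$. Indeed, by induction on $s$ it is a finite union of intersections of conditions $z_{p,b}=z'_{p',b}$. So for each of the $E+1$ indices, the limit point $x$ has witnesses with $\col_s(y^j(x))_q=\col_s(y^j(x'))_{q'}$ and $f(x)_q\ne f(x')_{q'}$. Since $f\in\cC_l$, none of these indices certifies $x$. This contradicts (H2).

\emph{Step 2: grids in general position.} Fix such a $\delta$. For shifts $\tau\in\reals^J$ and $\gamma\ge0$, let $H_j(\gamma)$ be the compact set of $x\in\Omega$ for which some entry of $y^j(x)$ is at distance at most $\gamma$ from $\tau_j+\delta\ints$.

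Choose distinct indices $j_0,\dots,j_N$ and one entry of each $y^{j_i}$. These entries map $\Sigma$ onto a null subset of $\reals^{N+1}$. For almost every $\tau$, the vector $(\tau_{j_0},\dots,\tau_{j_N})$ avoids all translates of this subset by $\delta\ints^{N+1}$. There are finitely many such choices, so we can fix $\tau$ for which no point lies in more than $N$ of the sets $H_j(0)$. By compactness, the same holds for the sets $H_j(\gamma)$ for some $\gamma\in(0,\delta/2)$. Put
\[
\Omega_j=\Omega\setminus\big(B_j(\delta)\cup H_j(\gamma)\big).
\]
Every $x\in\Omega$ lies in all but at most $N+E$ of the sets $\Omega_j$.

\emph{Step 3: perturbing the chains.} Define a continuous $\kappa_j:\reals\to\reals$ as follows. It sends each interval $[\tau_j+i\delta+\gamma,\ \tau_j+(i+1)\delta-\gamma]$, $i\in\ints$, to its midpoint, and it is affine between these intervals. Then $|\kappa_j(t)-t|\le\delta$. With $\kappa_j$ applied entrywise, $Z_j=\kappa_j(y^j(\Omega_j))$ is finite.

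Start from any point of $\mathcal P$. Perturb its $j$-th chain by Lemma~\ref{lem:finite} with $Z=Z_j$, and then replace each first-layer function $\psi_b$ by $\psi_b\circ\kappa_j$. If $\delta$ and the perturbations are small enough, the new tuple lies in any prescribed neighborhood of the old one.

The new $\xi_j$ takes finitely many values on $\Omega_j\times X$. Suppose that $\xi_j(x)_q=\xi_j(x')_{q'}$ with $x,x'\in\Omega_j$. Then $z=\kappa_j(y^j(x))$ and $z'=\kappa_j(y^j(x'))$ satisfy $\col_s(z)_q=\col_s(z')_{q'}$. Since $x\notin B_j(\delta)$, we get $|f(x)_q-f(x')_{q'}|<\epsilon$.

\emph{Step 4: outer functions.} For each value of $\xi_j$ on $\Omega_j\times X$, choose a point $(x,q)$ of that set attaining it, and let $\chi_j$ send the value to $f(x)_q/J$. Extend $\chi_j$ continuously with $\|\chi_j\|\le1/J$. Then $|f/J-\chi_j\circ\xi_j|$ is at most $\epsilon/J$ on $\Omega_j\times X$ and at most $2/J$ elsewhere. Summing over $j$ gives
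\[
\Big\|f-\sum_j\chi_j\circ\xi_j\Big\|\le\epsilon+\frac{2(N+E)}J\le1-\frac3{4J}.
\]
So the new tuple lies in $U_f$, and $U_f$ is dense.

\emph{Step 5: exactness.} Take a countable dense subset of the unit sphere of $\cC_l$. By Baire's theorem, some tuple lies in $U_f$ for every $f$ in this subset. Fix that tuple. Approximating to within $1/(6J)$ and rescaling, we find for every $g\in\cC_l$ functions $\chi_j$ with
\[
\|\chi_j\|\le\frac{\|g\|}J,\qquad\Big\|g-\sum_j\chi_j\circ\xi_j\Big\|\le\Big(1-\frac1{2J}\Big)\|g\|.
\]
By (H1), the residual again lies in $\cC_l$. Start from $f$, iterate, and sum the uniformly convergent series. This gives $f=\sum_j\chi_j\circ\xi_j$ with continuous $\chi_j$ and $\|\chi_j\|\le2\|f\|$.

Finally, choose the $C_j$ so that the ranges of the functions $\xi_j+C_j$ lie in disjoint compact intervals. Let $\chi=\chi_j(\cdot-C_j)$ on the $j$-th interval, and extend $\chi$ continuously without increasing its norm.
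\end{proof}

The next lemma gives a criterion for certification that involves only one input. Nothing is assumed about the second input.

\begin{lemma}[Certificates]\label{lem:cert}
Let $y=(x,a)$ and $y'=(x',a')$ lie in $\reals^{X\times(d+w)}$, and let $i\ge1$. Suppose that some channel $u$ of $a$ satisfies $u\succeq\col_i(x)$. Then
\[
\col_2(y)_q=\col_2(y')_{q'}\ \Longrightarrow\ \col_{i+2}(x)_q=\col_{i+2}(x')_{q'}.
\]
\end{lemma}

\begin{proof}
Equality of the two multisets gives a bijection $\pi$ of $X$ with $[q,\pi p]=[q',p]$ and $\col_1(y)_{\pi p}=\col_1(y')_p$ for all $p$. Let $u'$ be the channel of $a'$ corresponding to $u$. Then $(\sR u)_{\pi p}=(\sR u')_p$, and so $u_{\pi p}=u'_p$.

We show by induction that, for $1\le m\le i+1$,
\begin{equation}\label{eq:cert}
\col_m(x)_{\pi p}=\col_m(x')_p\quad\text{for all }p.
\end{equation}
The case $m=1$ holds because the channels of $x$ are among those of $y$. Suppose that \eqref{eq:cert} holds for some $m\le i$. Write $\col_m(x)=F\circ u$. Then $\col_m(x')_p=F(u_{\pi p})=F(u'_p)$, so $\col_m(x')=F\circ u'$ with the same $F$. Applying (R2) to $(\sR u)_{\pi p}=(\sR u')_p$ gives \eqref{eq:cert} for $m+1$.

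The case $m=i+1$, together with $[q,\pi p]=[q',p]$, gives the conclusion.
\end{proof}

\begin{lemma}[Reversible refinement]\label{lem:rev}
Let $T,w\ge1$. For $x\in\reals^{X\times d}$, put $a^{-1}=a^0=0\in\reals^{X\times w}$ and $y^t=(x,a^t)$, where for $t\in[T]$ and $c\in[w]$,
\begin{equation}\label{eq:rev}
a^t_{q,c}=(Q^ta^{t-2}_q)_c+\sum_p\lambda^{[q,p]}_{t,c}\sum_{b=1}^{d+w}P_{t,c,b}(y^{t-1}_{p,b}).
\end{equation}
There are matrices $Q^t\in\reals^{w\times w}$, real numbers $\lambda^o_{t,c}$ and polynomials $P_{t,c,b}$ of degree less than $|X|$ with the following property. For every $x\in\Sigma$, there are rounds $t_1<t_2<\cdots$ in $[T]$, at least $T-2\lfloor N/w\rfloor$ in number, such that some channel $u$ of $a^{t_i}$ satisfies $u\succeq\col_i(x)$.
\end{lemma}

\begin{proof}
For a given $x$, define the labeling $v^t=(a^{t-2},\col_1(y^{t-1}))$. Say that the channel $(t,c)$ \emph{fails} at $x$ if there are $q,q'$ with $v^t_q\ne v^t_{q'}$ and $a^t_{q,c}=a^t_{q',c}$.

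\emph{Step 1: few channels fail.} Let $\theta_{t,c}\in\reals^M$ collect row $c$ of $Q^t$, the numbers $\lambda^o_{t,c}$ and the coefficients of the $P_{t,c,b}$. Fix $x$ and the parameters of the earlier rounds, and suppose that $v^t_q\ne v^t_{q'}$. We claim that $a^t_{q,c}-a^t_{q',c}$ is a nonzero polynomial in $\theta_{t,c}$.

This is clear if $a^{t-2}_q\ne a^{t-2}_{q'}$. Otherwise there are $o,b,z$ such that the count $|\{p:[q,p]=o,\ y^{t-1}_{p,b}=z\}|$ changes when $q$ is replaced by $q'$. Take $\lambda_{t,c}$ to be the indicator of $o$. Let $P_{t,c,b}$ interpolate the indicator of $z$ on the at most $|X|$ values of channel $b$, and set the other coordinates of $\theta_{t,c}$ to zero. The difference is then nonzero, which proves the claim. Hence the values of $\theta_{t,c}$ for which $(t,c)$ fails form a set of dimension at most $M-1$.

Number the $Tw$ channels in order of increasing $t$, and fix a set $I$ of $N+1$ of them. Let $F_i\subseteq\Sigma\times\reals^{iM}$ consist of the tuples $(x,\theta_1,\dots,\theta_i)$ for which every channel in $I\cap[i]$ fails. These sets are semialgebraic, and $F_0=\Sigma$. The fibers of $F_i\to F_{i-1}$ have dimension at most $M$, and at most $M-1$ if $i\in I$. Therefore
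\[
\dim F_{Tw}\le N+TwM-(N+1)<TwM,
\]
and the projection of $F_{Tw}$ to the parameter space is null. Choose parameters outside these projections for all $I$, and with all $Q^t$ invertible. Then at most $N$ channels fail at any $x\in\Sigma$.

Now fix $x$. Call a round \emph{bad} if all of its $w$ channels fail, and \emph{good} otherwise. At most $\lfloor N/w\rfloor$ rounds are bad.

\emph{Step 2: the effect of one round.} In a good round $t$, some channel $u$ of $a^t$ satisfies $u\succeq v^t$. Thus
\begin{equation}\label{eq:gain}
v^{t+1}\succeq\col_1(y^t)\succeq\sR u\succeq\sR v^t.
\end{equation}
In every round, $v^{t+1}$ determines $x$, $a^{t-1}$ and $a^t$ at each position. So $\sR v^{t+1}\succeq\sR y^{t-1}\succeq\col_1(y^{t-1})$, and also $\sR v^{t+1}\succeq a^t$. The double sum in \eqref{eq:rev} is a function of $\col_1(y^{t-1})_q$, and $Q^t$ is invertible. Hence these two labelings determine $a^{t-2}$, and
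\begin{equation}\label{eq:loss}
\sR v^{t+1}\succeq v^t.
\end{equation}

\emph{Step 3: counting.} Define counters $e_t,m_t$, starting from $e_1=m_1=0$. A bad round increases $e$ by one. A good round with $e>0$ decreases $e$ by one. A good round with $e=0$ increases $m$ by one, and we call such a round \emph{productive}. We claim that
\[
\sR^{e_t}v^t\succeq\col_{m_t+1}(x)\quad\text{for all }t.
\]
This holds for $t=1$. In a bad round, \eqref{eq:loss} gives $\sR^{e_t+1}v^{t+1}\succeq\sR^{e_t}v^t$. In a good round with $e_t>0$, \eqref{eq:gain} gives $\sR^{e_t-1}v^{t+1}\succeq\sR^{e_t}v^t$. In a productive round, \eqref{eq:gain} gives $v^{t+1}\succeq\sR v^t\succeq\col_{m_t+2}(x)$. The claim follows by induction.

In the $i$-th productive round we have $e_t=0$ and $m_t=i-1$, so some channel satisfies $u\succeq v^t\succeq\col_i(x)$. Since $e$ never becomes negative, the number of good rounds that are not productive is at most the number of bad rounds. Thus at least $T-2\lfloor N/w\rfloor$ rounds are productive.
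\end{proof}

\subsection{Proof of Prop.~\ref{prop:colors}}\label{app:colors}

The output at $q$ of an FS-KA layer or an efficient layer with input $h$ is a function of $\col_1(h)_q$, and hence of $(\sR h)_q$. By (R2) and induction, the output of layer $l$ at $q$ is a function of $\col_l(x)_q$. This proves the first assertion.

Fix $x,x'\in\Omega$. The labelings $\col_l(x)$ and $\col_l(x')$ together partition $X\sqcup X$. By (R1), these partitions become finer as $l$ grows. By (R2), once two consecutive partitions agree, all later ones agree with them. There are at most $2|X|-1$ strict refinements, so $r\le2|X|$. For every pair $x,x'$ the partitions are constant from $l=r$ on. Hence $\col_r$ determines every $\col_l$ on $\Omega\times X$, and $\cC_l\subseteq\cC_r$. \qed

\subsection{Proof of Theorem~\ref{thm:wide}}\label{app:wide}

\textbf{(b)} Apply Lemma~\ref{lem:super} with $y^j(x)=x$, $s=l$, $E=0$ and $J=2N+1$. Hypothesis (H1) follows from Prop.~\ref{prop:colors}, and (H2) is immediate. Running the chains in parallel and evaluating \eqref{eq:super} in one pointwise layer gives depth $l+1$ and width $2N+1$.

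Alternatively, keep $x$ in $d$ channels and a running sum in $d'$ channels. Run chain $j$ in one further channel during layers $(j-1)l+1,\dots,jl$. Layer $jl+1$ adds its term to the sum and starts the next chain, if there is one. The depth is $Jl+1$.

\textbf{(a)} Write the given network as $f(x)_q=\sum_p\Phi^{[q,p]}(h(x)_p)$, where $h$ has depth $l-1$. For each orbit $o$, the map $x\mapsto(\Phi^o(h(x)_p))_{p\in X}$ lies in $\cC_{l-1}$. With the chains of length $l-1$ from part (b), there are therefore continuous $\chi^o$ such that
\[
f(x)_q=\sum_p\sum_{j=1}^{2N+1}\chi^{[q,p]}\big(\Xi_j(x)_p+C_j\big).
\]
This is one FS-KA layer applied to the outputs of the chains. \qed

\subsection{Proof of Prop.~\ref{prop:converse}}\label{app:converse}

Functions of the form $\alpha_0+\sum_i\alpha_i\operatorname{ReLU}(t-t_i)$ are dense in $C(\reals)$. By continuous dependence on the univariate functions, we may assume that all of them have this form, with a common finite set of knots. Each layer is then $L'\circ\operatorname{ReLU}\circ L$. Here $L(y)_{p,(b,i)}=y_{p,b}-t_i$ is pointwise and affine, and $L'$ is a parameter-sharing affine layer. Equivariant affine maps are exactly the parameter-sharing affine layers, so they are closed under composition. Merging adjacent ones leaves $l+1$ affine layers. \qed

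\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Propositions~\ref{prop:colors} and~\ref{prop:converse} give $\cM\subseteq\cC_r$ and show that every FS-KAN lies in $\cM$. It remains to construct $K_\chi$ so that it represents every $f\in\cC_r$. Put $\nu=\lfloor6N/w\rfloor+1$ and $J=\nu w$, so that $J>6N$.

\emph{The case $r\le2$.} Apply Lemma~\ref{lem:super} with $y^j(x)=x$, $s=l=r$ and $E=0$. Divide the chains into $\nu$ batches of size $w$. Batch $i$ starts in layer $i$, finishes in layer $i+r-1$, and is added to a running sum in layer $i+r$. At most two batches are stored at a time. The width is at most $d+d'+2w$, and the depth is $r+\nu$.

\emph{The case $r\ge3$.} Apply Lemma~\ref{lem:rev} with $T=r-3+\nu$. Form a list of $J$ polynomial maps by repeating each of the $\nu$ maps $y^{r-2},\dots,y^T$ exactly $w$ times. We check the hypotheses of Lemma~\ref{lem:super} for this list, with $s=2$, $l=r$ and $E=2N$.

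We have $J>6N=2(N+E)$. Each $\Xi\circ y^t$ is an FS-KAN, so it lies in $\cC_r$ by Prop.~\ref{prop:colors}. This is (H1). For (H2), fix $x$ and take the rounds $t_i$ of Lemma~\ref{lem:rev}. The number of these with $i\ge r-2$ is at least
\[
T-2\lfloor N/w\rfloor-(r-3)=\nu-2\lfloor N/w\rfloor,
\]
and they all lie in $\{r-2,\dots,T\}$. In each of them, some channel satisfies $u\succeq\col_{r-2}(x)$. By Lemma~\ref{lem:cert}, all $w$ copies of the corresponding map certify $x$. At most $2w\lfloor N/w\rfloor\le E$ indices remain, which proves (H2).

We thus obtain \eqref{eq:super}, with $w$ chains of length two attached to each of $y^{r-2},\dots,y^T$. Define $K_\chi$ by specifying what it stores after layer $t$:
\begin{center}
\begin{tabular}{lc}
\hline
Stored quantity & Channels\\
\hline
the input $x$ & $d$\\
the registers $a^{t-1}$ and $a^t$ & $2w$\\
first-layer outputs of the chains attached to $y^{t-1}$ & $w$\\
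final outputs of the chains attached to $y^{t-2}$ & $w$\\
the sum of the terms of \eqref{eq:super} attached to all $y^{t'}$ with $t'\le t-3$ & $d'$\\
\hline
\end{tabular}
\end{center}
Quantities whose index is out of range are zero. Every channel is obtained from the previous state by copying, by \eqref{eq:rev}, by \eqref{eq:chain}, or by adding terms $\chi(\cdot+C_j)$ at the same position. Layer $T+3=r+\nu$ outputs the complete sum.

In both cases all layers have the form \eqref{eq:factored}, and only $\chi$ depends on $f$. The bound on $\|\chi\|$ comes from Lemma~\ref{lem:super}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\textbf{(a)} By minimality of $r$, some $(x,q)$ and $(x',q')$ have the same $\col_{r-1}$ and different $\col_r$. Lemma~\ref{lem:finite} with $Z=\{x,x'\}$ gives a chain $f$ with $f(x)_q\ne f(x')_{q'}$. It lies in $\cM$ but not in the closed space $\cC_{r-1}$, which contains every FS-KAN of depth less than $r$.

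\textbf{(b)} We combine the fooling-set argument of communication complexity \cite{yao} with the Borsuk--Ulam theorem; see \cite{abelson,wagstaff} for related bounds with real-valued messages.

Let $k=\min\{|A|,|B|\}$. Choose $\epsilon>0$ and disjoint cubes $z_i+[-\epsilon,\epsilon]^d\subset(0,1)^d$ for $i\in[k]$. Choose continuous $g_i:\reals^d\to\reals^d$ equal to $z-z_i$ on the $i$-th cube, and zero on the other cubes and at the origin. Put
\[
f(x)_q=\sum_{i=1}^k\Big\|\sum_{p\in X}g_i(x_p)\Big\|_1.
\]
This depends only on the multiset of rows of $x$, so $f\in\cC_2\subseteq\cM$.

For $\alpha,\beta\in\reals^{k\times d}$ of entrywise $\ell_1$-norm $\epsilon$, define $x(\alpha,\beta)$ as follows. It has rows $z_i+\alpha_i$ at $k$ fixed positions of $A$, rows $z_i+\beta_i$ at $k$ fixed positions of $B$, and zero rows elsewhere. Then $f(x(\alpha,\beta))_q=\|\alpha+\beta\|_1$.

In a layer of $K$ with input $h$, the contribution of $A$ to the outputs on $B$ is $\sum_oM_o\Phi^o(h_A)$, with $\Phi^o$ applied row by row. It lies in a fixed linear space of dimension at most $\varrho W$. The same holds for the contribution of $B$ to $A$, since transposing pairs permutes the orbits. Let $\tau(\alpha)$ list these contributions, over all layers, for the input $x(\alpha,\alpha)$. This is a continuous map from the $\ell_1$-sphere of $\reals^{kd}$ to a space of dimension at most $2\varrho DW$.

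Suppose that $2\varrho DW<kd$. By the Borsuk--Ulam theorem, $\tau(\alpha)=\tau(-\alpha)$ for some $\alpha$. Run $K$ on $x(\alpha,-\alpha)$. We claim that in every layer its features on $A$ are those for $x(\alpha,\alpha)$, and its features on $B$ are those for $x(-\alpha,-\alpha)$. This holds at the input. If it holds before a layer, then the contribution of $B$ to $A$ is the one recorded in $\tau(-\alpha)$, which is also the one recorded in $\tau(\alpha)$. The same applies with $A$ and $B$ exchanged, so the claim holds after the layer.

At a position of $A$, the network therefore gives the same output on $x(\alpha,\alpha)$ and $x(\alpha,-\alpha)$. The target values are $2\epsilon$ and $0$, so $\|K-f\|\ge\epsilon$.

\textbf{(c)} Let $A$ be the union of $\lfloor m/2\rfloor$ copies of $Y$. All pairs of positions in different copies lie in one orbit, so $\varrho=1$. Also $\min\{|A|,|B|\}\ge|X|/3$. Parts (a) and (b) give the lower bound. For the upper bound, use Theorem~\ref{thm:main} with $w=\lfloor(W-d-1)/4\rfloor\ge(W-d-4)/4\ge W/8$. \qed

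\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}

\textbf{1.} The target lies in $\cC_2$ by Section~\ref{sec:examples}. Apply Theorem~\ref{thm:wide}(b) with $l=2$ and $N=nd$.

\textbf{2.} Maron et al.\ \cite{universality} prove that every continuous $G$-invariant function on $\reals^n$ is approximated uniformly on compact sets by invariant parameter-sharing MLPs of tensor order at most $n(n-1)/2$. Extend the target to $\reals^n$ by clipping each coordinate to $[0,1]$. At that tensor order, it then lies in $\cM=\cC_r$. Apply Theorem~\ref{thm:wide}(b) with $l=r\le2|X|$, $N=n$ and $d=d'=1$.

\textbf{3.} Apply Theorem~\ref{thm:main} with $d=d'=w=1$, $N=n^2$ and $r\le2\sum_{i=0}^kn^i$.

\textbf{4.} A factored layer is a composition of two layers. The first is pointwise: it computes $\sum_b\psi'_{c,b}(y_{q,b})$ and $\sum_b\psi_{c,b}(y_{q,b})$, using twice as many channels as the output. The second is a linear parameter-sharing layer, and hence efficient. A pointwise layer is efficient as well. To see this, use its sub-layer on every diagonal orbit and zero on the other orbits, and subtract from one sub-layer the constant produced by the empty sums. So efficient FS-KANs of the stated size compute all of $\cM$. By Prop.~\ref{prop:colors}, they compute nothing else.

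\textbf{5.} Splines of any fixed positive degree are dense in $C(\reals)$, and $K_\chi|_\Omega$ depends continuously on its finitely many univariate functions. \qed

\section{A wreath product with linear refinement depth}\label{app:example}

This example shows that, at constant width, the depth in Theorem~\ref{thm:main} can be linear in $|X|$ while the serial depth $r(2N+1)+1$ is quadratic. It is a parity construction in the style of \cite{cfi}.

Let $L\ge4$ and $Y=\ints_L\times\ints_2^2$, and call $\{t\}\times\ints_2^2$ block $t$. Let $H$ be generated by the rotation $(t,a,b)\mapsto(t+1,a,b)$ and the flips $(t,a,b)\mapsto(t,a+g_t,b+g_{t+1})$ with $g\in\ints_2^L$. This group is transitive. Take $G=H\wr S_2$ and $\Omega=[0,1]^X$, so that $|X|=8L$. On the first copy of $Y$, let $x_{(t,a,b)}=1$ if $a=b$ and $(t,a,b)\ne(0,1,1)$. Let $x$ vanish at all other positions. Below, all blocks belong to the first copy.

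Let $\iota$ be the flip with $g\equiv1$. If a labeling $u$ is $\iota$-invariant on blocks $t-1$, $t$ and $t+1$, then $\sR u$ is $\iota$-invariant on block $t$. Indeed, for $q$ in block $t$, match $p$ with $\iota p$ in these three blocks, and match every other $p$ with itself. For the latter we have $[q,p]=[\iota q,p]$, by the flip supported on $\{t,t+1\}$. Since $x$ is $\iota$-invariant outside block $0$, the labeling $\col_l(x)$ agrees at $(t,0,0)$ and $(t,1,1)$ whenever $t=\lfloor L/2\rfloor>l$.

These two positions are nevertheless separated eventually. Suppose that $u\succeq x$ gives $(t,0,0)$ a label that is unique in its block, as $x$ does for $t=0$. Let $o$ be the orbit of $((t+1,0,0),(t,0,0))$. The $o$-neighbors of $(t+1,1,1)$ have the form $(t,a,1)$. So the pair $(o,u_{(t,0,0)})$ occurs in $(\sR u)_{(t+1,0,0)}$ but not in $(\sR u)_{(t+1,1,1)}$. The other two positions of block $t+1$ are separated from $(t+1,0,0)$ by $x$. Thus $\sR u$ gives $(t+1,0,0)$ a label that is unique in its block, and induction reaches $t=\lfloor L/2\rfloor$. It follows that $r\ge\lfloor L/2\rfloor=\lfloor|X|/16\rfloor$.

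\end{document}
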